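# What an answer costs: An exact, vocabulary-free limit for logical queries of low degree

Claude

*Autonomous unpublished manuscript*

> **Lastras et al. found limits for communicating with a receiver who can deduce. Those limits scale with the number of possible worlds and are attained by statements without logical structure. We determine a limit that does not depend on the size of the vocabulary. A sender who knows the values of $m$ propositions must report the first true statement on a public list. The list may have any length and its statements may involve every variable, but each has degree at most $d$ as a polynomial over $\mathbb F_2$. If the world has entropy at least $m-r$, the answer has entropy at most $\Lambda(d,b)$, where $\Lambda$ is the logical semantic entropy and $b\ge d$ solves $d+b-\Lambda(d,b)=r$. No smaller bound holds for all $m$. For a uniformly random world the limit is $2d$ bits. The proof identifies, over every finite field, a list whose answer on a uniform world is the least concentrated among all lists of its degree. Consequences include a nearly optimal sparsification theorem for systems of polynomial equations over $\mathbb F_2$. They also include a coding theorem, for parity statements about a uniform world, for the information measure of Carnap and Bar-Hillel.**

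An inspector visits a factory with a rulebook of a trillion entries, and must wire home the first rule she finds broken. Naming an entry takes forty bits. Suppose, however, that the state of the factory is a string of fair coin flips and that each rule is a quadratic equation modulo 2. Then her report has at most four bits of entropy, whatever the equations are. Moreover, some 300 of the rules would give the same report as the whole book on all but one visit in a million. This paper proves the law behind these numbers.

Shannon's theory [1] says that the cost of the report is its entropy. It does not say how the logical form of the rules constrains that entropy. That is a question for a semantic theory of information.

**A missing coding theorem.** Carnap and Bar-Hillel [2] measured the information in a statement by the logarithm of the reciprocal of its probability of being true. Their measures remain in use in semantic communication [3], but in general they are not code lengths. Lastras et al. [4, 5] took an operational route, and computed the number of bits that let a receiver prove a query. With $m$ propositions their answer is about $2^m$ times a value of a function $\Lambda$, and it is tight when statements are generated by including possible worlds independently. Rate-distortion results for a fixed proof system have followed [6]. We ask whether a structural property of the statements can bound the cost on its own, however many variables and statements there are.

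**The reach of earlier methods.** The closest results concern lists of conjunctions of at most $d$ literals. Following Gopalan, Meka and Reingold [7] and Lovett and Zhang [8], Lovett, Wu and Zhang [9] proved that $(2+\frac1d\log\frac1\varepsilon)^{O(d)}$ entries of such a list contain its first true entry on all but a fraction $\varepsilon$ of the worlds. Their argument makes an entry true by fixing its $d$ variables. This is unavailable even for a single parity check on many variables.

For low-degree polynomial conditions, Gowers and Karam [10] showed that the set satisfying all of them can be approximated from within using a bounded number of new conditions. Here we must select among the original conditions, and we seek the exact number. Wei's generalized Hamming weights [11] bound the combined support of any $N$ independent polynomials. They do not answer our question, because arbitrarily many independent quadratics can share a factor.

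**Our contribution.** We find the exact worst-case entropy of an answer in terms of two parameters: the degree of the statements over $\mathbb F_2$ and the redundancy of the source. The result is expressed by $\Lambda$, although the model differs from that of [4]. It follows from an extremal theorem for polynomials over finite fields. That theorem also extends [9] from conjunctions to all statements of degree $d$, with an exact bound. A second argument gives a vocabulary-free bound, with weaker constants, over arbitrary fields and for independent facts whose values have probabilities bounded below.

## Mathematical setup

A *world* is an assignment $x\in\{0,1\}^m$ to $m$ propositions. As in [4], the *kernel* $\kappa(\mathtt Q)$ is the set of worlds where the statement $\mathtt Q$ holds, and entailment is inclusion of kernels. Logarithms are binary, and $h$ is the binary entropy function.

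The indicator of a kernel is a unique multilinear polynomial over $\mathbb F_2$. Its degree is the *degree* of the statement, so equivalent statements have equal degree. A conjunction of $d$ literals has degree at most $d$. So does any Boolean combination of $d$ parity equations, and any exclusive-or of such combinations, however long. Polynomial representations of statements are also used in [5].

**Initial meeting.** Alice and Bob agree on a *query*, which is a finite list $\mathtt Q_1,\dots,\mathtt Q_t$ of satisfiable statements called *answers*. The last answer is a tautology and serves as the default, "none of the above". The degree of the query is the largest degree of an answer. In [4] the query is a single statement revealed to Alice. Here the alternatives are public, and Bob wants to learn one that holds.

**Observation and communication.** Alice later observes a random world $X$. She sends one word of a prefix-free code, and the *cost* is its expected length.

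**Challenge and deduction.** Bob must name an answer that follows from Alice's message, with no possibility of error. In the *ranked* task he must name the first true answer,
$$I=\min\{i: X\in\kappa(\mathtt Q_i)\}.$$
The optimal cost then lies between $H(I)$ and $H(I)+1$. In the *free* task any true answer will do, except that the default is allowed only when no other answer is true. A code for the ranked task also solves the free task.

For example, suppose Bob has rules of inference and some goals. The query can list the sets of premises from which a goal is derivable. Its degree depends only on those premises, and not on the length of the derivations.

**Probabilistic model.** The distribution of $X$ is arbitrary, and its *redundancy* is $m-H(X)$. The Carnap–Bar-Hillel information of a statement is
$$\operatorname{inf}(\mathtt Q)=m-\log|\kappa(\mathtt Q)|.$$
A uniform world has redundancy zero. A world that is uniform subject to a background statement $\mathtt R$, of any degree, has redundancy $\operatorname{inf}(\mathtt R)$.

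## Overview of results

The logical semantic entropy of [4] is
$$\Lambda(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b}.$$
For $d>0$, the function $b\mapsto d+b-\Lambda(d,b)$ vanishes at $b=d$ and has derivative $1-\log(1+d/b)$. It therefore increases from $0$ to $\infty$ on $[d,\infty)$, and each $r\ge0$ determines a unique $b\ge d$ with
$$d+b-\Lambda(d,b)=r.\tag{1}$$

**Theorem 1.** *Let $d>0$ and $r\ge0$, and let $b\ge d$ solve (1).*

*(a) For every $m$, every source of redundancy at most $r$, and every query with $\mathbb E\deg\mathtt Q_I\le d$,*
$$H(I)\le\Lambda(d,b).$$
*Hence both tasks cost at most $\Lambda(d,b)+1$ bits.*

*(b) If $d$ is an integer, the supremum of $H(I)$ over all $m$, all such sources and all queries of degree at most $d$ equals $\Lambda(d,b)$.*

*(c) As $d\to\infty$ through the integers with $r/d$ fixed, there are such sources and queries for which even the free task costs $(1-o(1))\Lambda(d,b)$ bits.*

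For $r=0$ the limit is $2d$. For $r\ge d$ it is $d\log(r/d)+O(d)$. Naming $d$ arbitrary variables takes about $d\log(m/d)$ bits, so the redundancy of the source has replaced the size of the vocabulary.

**Solution architecture.** The theorem rests on finding the worst possible query, which we do over every finite field $\mathbb F_q$. A query is now a list of polynomials $f_1,\dots,f_t$ on $\mathbb F_q^m$ with $f_t=1$, and answer $i$ asserts that $f_i\ne0$. Its *cell* is the set of worlds where it is the first true answer:
$$C_i=\{x: f_1(x)=\dots=f_{i-1}(x)=0,\ f_i(x)\ne0\}.$$

Enumerate the field as $\gamma_0=0,\gamma_1,\dots,\gamma_{q-1}$. For each $e\in\{0,\dots,q-1\}^m$ with $\sum_j e_j\le d$, put
$$G_e(x)=\prod_{j=1}^m\ \prod_{0\le u<e_j}(x_j-\gamma_u).$$
The *greedy query* lists these polynomials in decreasing lexicographic order of $e$. For $q=2$ it asks: "Which are the first $d$ true propositions?"

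**Theorem 2.** *Let $d\ge0$ be an integer. For every query on $\mathbb F_q^m$ whose polynomials have total degree at most $d$, and every $N\ge1$, its $N$ largest cells contain at least as many worlds as the $N$ largest cells of the greedy query.*

In other words, the cell sizes of every query majorize those of the greedy one. The proof treats a world as a single element $z$ of a large field. Polynomials of low degree then involve only a sparse set of powers of $z$, as observed by Kasami, Lin and Peterson [12]. We multiply the answers by $1,z,\dots,z^{k-1}$ and count dimensions. Each cell contributes up to $k$ independent functions, while each gap in the set of exponents offers room for at most $k$. The gaps turn out to be exactly the greedy cells.

Counting the dimension of a product of codes is a method of van Lint and Wilson [13]. The resulting comparison resembles that between the Hermite and controllability indices of a linear system [14]. All proofs are in the Supplementary text.

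**No need to know the source.** One code comes close to the limit for all distributions at once. In particular, Alice need not know the background statement $\mathtt R$.

**Corollary 1.** *Every query over $\mathbb F_2$ has a single code for the ranked task whose cost is at most $\Lambda(d,b)+4\log(1+\Lambda(d,b))+2$, for every source and every $d,r$ satisfying the hypotheses of Theorem 1(a).*

**A few answers are almost enough.** As in [8, 9], we shorten a list by keeping the entries most often reported.

**Corollary 2.** *Let $n\ge d\ge1$ be integers, and put $\varepsilon=2^{-n}\sum_{j<d}\binom nj$.*

*(a) Every query of degree at most $d$ over $\mathbb F_2$ has a set of at most $\binom nd$ answers that contains the first true answer on at least a fraction $1-\varepsilon$ of the worlds. For the greedy query with $m\ge n$, no set of this size does better.*

*(b) Every system of equations of degree at most $d$ over $\mathbb F_2$ has a subsystem of at most $\binom nd$ equations whose extra solutions form at most a fraction $\varepsilon$ of $\mathbb F_2^m$. For $n\ge4d$, some systems require at least half this many.*

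The inspector's 300 rules are the case $d=2$, $n=25$. Part (a) also shows that any union of affine subspaces of codimension at most $d$ is covered, up to a fraction $\varepsilon$ of the space, by $\binom nd$ of them.

**The price of semantic information.** The Carnap–Bar-Hillel measure cannot bound the cost of arbitrary queries. For each world $w$ with $w_1=0$, take the answer "$X_1=1$ or $X=w$". Every answer carries less than one bit of information in their sense. Yet when $X_1=0$ the only true answer besides the default names the world, so the cost for uniform $X$ is at least $(m-1)/2$. In the logic of parity equations, by contrast, the measure determines the cost of every query to within a factor of two and one bit.

**Corollary 3.** *Let $X$ be uniform, and let each answer be a conjunction of parity equations. Let $\iota(X)$ be the least value of $\operatorname{inf}(\mathtt Q_i)$ among the true answers other than the default, or $0$ if there are none. The optimal cost $L^*$ of the free task satisfies*
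$$\mathbb E\,\iota(X)\le L^*\le2\,\mathbb E\,\iota(X)+1.$$
*Neither multiplicative constant can be improved.*

**Counting and biased facts.** A vocabulary-free bound survives beyond arithmetic modulo 2 and beyond sources of small redundancy. Let $K$ be any field. Say that a $K$-valued function of several variables has *order at most $d$* if it is a sum of functions that each depend on at most $d$ variables. Every polynomial of degree at most $d$ qualifies. For instance, "$\sum_j a_jX_j\ne c$" has order one over the rationals, and a linear congruence modulo 3 has order at most two over $\mathbb F_3$.

**Theorem 3.** *Let $X_1,\dots,X_m$ be independent, with every possible value of each having probability at least $p$, where $0<p\le1/2$. Let the answers be "$f_i\ne0$", where $f_t=1$ and all $f_i$ have order at most $d\ge1$ over one field $K$. For every integer $\ell\ge8d$ there is a set of at most*
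$$N(\ell)=\left(\frac{7\ell}{pd}\right)^{2d}$$
*answers that contains the first true answer except with probability at most $4N(\ell)2^{-\ell}$. Moreover, $H(I)\le20\,d\log(1/p)+13$.*

For $p=1/2$, taking $\ell$ of order $d+\log(1/\varepsilon)$ gives the bound of [9] for polynomials over every field. The proof restricts the query to a random small grid by grouping variables, a device from the local decoding of polynomials [15]. Like [9], it uses hypercontractivity.

## Implications and next steps

For queries of low degree, a large vocabulary and a long list of alternatives do not by themselves make an answer expensive. Over $\mathbb F_2$, the worst case is set by the degree and the redundancy of the source. Allowing parities and general polynomials makes it no worse than asking for $d$ true propositions.

The constants in Theorem 3 are not optimized. We do not know whether the exact limit $2d$ holds for fair bits over fields of other characteristics. Corollary 3 concerns cosets in $\mathbb F_2^m$, and it would be interesting to know whether it holds, with some constant, for cosets in every finite group. Finally, our bounds count bits and not computation: Alice must know the list and be able to find its first true entry.

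## Supplementary text

**Proof of Theorem 2.** Let $E$ be the set of integers in $[0,q^m)$ whose base-$q$ digits sum to at most $d$. For $e\in E$, let the *gap* $g_e$ be the distance from $e$ to the next element of $E\cup\{q^m\}$.

*Step 1: the gaps are the sizes of the greedy cells.* Label the world $(\gamma_{s_1},\dots,\gamma_{s_m})$ by the integer $s$ with digits $s_1,\dots,s_m$, most significant first. Then $G_e$ is nonzero at $s$ exactly when $e_j\le s_j$ for all $j$, which implies $e\le s$.

The largest $e\in E$ with $e\le s$ is obtained by copying the digits of $s$ from the left until the budget $d$ runs out, reducing the last copied digit if necessary and filling with zeros. This $e$ satisfies $e_j\le s_j$ for all $j$, so it is the first true answer. Hence the cell of $G_e$ is the interval $[e,e+g_e)$.

*Step 2: low degree means exponents in $E$.* Identify $\mathbb F_q^m$ linearly with the field $F=\mathbb F_{q^m}$. Each coordinate is an $\mathbb F_q$-linear function of $z\in F$, and so is an $F$-linear combination of $z,z^q,\dots,z^{q^{m-1}}$. Thus each $f_i$ is a combination of functions $z^e$ in which $e$ is a sum of at most $d$ terms from $1,q,\dots,q^{m-1}$. Here $z^0$ is the constant $1$.

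Whenever a term occurs $q$ times, replace those copies by the next power of $q$, reading $q^m$ as $1$. Since $z^{q^m}=z$, the function is unchanged, and the number of terms falls. The process ends with $e\in E$.

*Step 3: counting dimensions.* Put $c_i=|C_i|$. We claim that for every integer $k\ge0$,
$$\sum_i\min(c_i,k)\le\sum_{e\in E}\min(g_e,k).\tag{S1}$$

Consider the functions $f_i(z)z^j$ with $0\le j<\min(c_i,k)$. They are linearly independent over $F$. Indeed, suppose $\sum_i f_iu_i=0$ on $F$, where each $u_i\in F[z]$ is zero or has degree below $\min(c_i,k)$. Take the largest $i$ with $u_i\ne0$. On $C_i$ all earlier polynomials $f_1,\dots,f_{i-1}$ vanish and $f_i$ does not. So $u_i$ has $c_i$ roots, which exceeds its degree.

By Step 2, these functions lie in the span of the $z^{e+j}$ with $e\in E$ and $0\le j<\min(k,q^m)$. If $e+j\ge q^m$, then $z^{e+j}=z^{j'}$ on $F$, where $j'=e+j-(q^m-1)$ lies in $[1,j]$. Since $0\in E$, the span is therefore generated by the $z^s$ with
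$$s\in[0,q^m)\cap\bigcup_{e\in E}[e,e+k).$$
The interval $[e,e+g_e)$ contains exactly $\min(g_e,k)$ such integers. This proves (S1).

*Step 4: majorization.* Pad both lists of sizes with zeros, and let $k$ be the $N$th largest $c_i$. The left side of (S1) equals $Nk$ plus the total size of the cells outside the $N$ largest. The right side is at most $Nk$ plus the corresponding total for the gaps. Both lists sum to $q^m$, so the theorem follows. ∎

**An inequality of Kraft type.** Until the proof of Theorem 3, take $q=2$ and write $P_i=2^{-m}|C_i|$. These numbers depend on the query and not on the source.

**Lemma S1.** *Let $0<\alpha\le1$ and $\lambda=2^\alpha-1$. Every query satisfies*
$$\sum_i P_i^\alpha\,\lambda^{\deg\mathtt Q_i}\le1.$$

*Proof.* We first show that a query of degree at most $D$ satisfies $\sum_iP_i^\alpha\le\lambda^{-D}$. For $D=0$ there is only one nonempty cell. For $D\ge1$, Theorem 2 and Karamata's inequality for the concave function $u^\alpha$ reduce the claim to the greedy query.

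Extend a uniform world to an infinite sequence of fair bits. The positions of its first $D$ ones determine the greedy answer. For each $n\ge D$, there are $\binom{n-1}{D-1}$ sets of positions ending at $n$, each of probability $2^{-n}$. Since $(u+v)^\alpha\le u^\alpha+v^\alpha$,
$$\sum_iP_i^\alpha\le\sum_{n\ge D}\binom{n-1}{D-1}2^{-\alpha n}=\left(\frac{2^{-\alpha}}{1-2^{-\alpha}}\right)^D=\lambda^{-D}.$$

Now take any query, and let $\Sigma$ be the sum in the lemma. Keep only the default and the answers of degree exactly $D$. Their cells can only grow, so the answers of degree $D$ contribute at most $1$ to $\Sigma$. Summing over $D$ gives $\Sigma\le m+1$.

Apply this bound to $k$ disjoint copies of the variables, with answers
$$\mathtt Q_{i_1}(X^{(1)})\wedge\dots\wedge\mathtt Q_{i_k}(X^{(k)})$$
in lexicographic order. The first true tuple is the tuple of first true answers, so cell probabilities multiply. The degree of a conjunction is at most the sum of the degrees, and $\lambda\le1$. Hence $\Sigma^k\le km+1$ for every $k$, which forces $\Sigma\le1$. ∎

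**Proof of Theorem 1(a).** Put $L=\mathbb E\log(1/P_I)$, with expectation under the source. Given $I=i$, the world lies in $C_i$. Therefore
$$m-r\le H(X)=H(I)+H(X\mid I)\le H(I)+m-L,$$
which gives
$$L\le H(I)+r.\tag{S2}$$

Suppose first that $r>0$, so that $b>d$. Choose $\alpha=\log(1+d/b)<1$, for which $\lambda=d/b$. Direct substitution gives
$$\alpha(d+b)+d\log(1/\lambda)=\Lambda(d,b).\tag{S3}$$
By Lemma S1 and Gibbs' inequality, $H(I)\le\alpha L+d\log(1/\lambda)$. Combining this with (S2), (S3) and (1),
$$H(I)-\Lambda(d,b)\le\alpha\big(H(I)+r-d-b\big)=\alpha\big(H(I)-\Lambda(d,b)\big).$$
As $\alpha<1$, we get $H(I)\le\Lambda(d,b)$. The case $r=0$ follows by letting $r$ decrease to zero. ∎

**Proof of Theorem 1(b).** Put $\theta=d/(d+b)$. Then $(d+b)h(\theta)=\Lambda(d,b)$ and $(d+b)(1-h(\theta))=r$.

Use the greedy query, and generate the variables in order. Each is true with probability $\theta$ until $d$ true values have appeared, and the remaining ones are fair. Let $\tau\le m$ be the number of variables generated in the first phase. The answer $I$ and the string $X_1\cdots X_\tau$ determine each other. By the chain rule,
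$$H(I)=h(\theta)\,\mathbb E\tau,\qquad m-H(X)=(1-h(\theta))\,\mathbb E\tau.$$
As $m\to\infty$, $\mathbb E\tau$ increases to $d/\theta=d+b$. So the redundancy never exceeds $r$, and $H(I)\to\Lambda(d,b)$. ∎

**Proof of Theorem 1(c).** We use a threshold example, as in the lower bounds of [9]. Equation (1) is homogeneous, so $\theta$ is fixed when $r/d$ is. Take $m=\lfloor d+b\rfloor$ independent variables, each true with probability $\theta$. The redundancy is at most $r$.

Let the answers be all conjunctions of $w=d-\lceil d^{2/3}\rceil$ distinct variables, followed by the default. The number of true variables has mean in $(d-1,d]$ and variance at most $d$. By Chebyshev's inequality it is at least $w$ with probability $1-o(1)$.

Fix any code for the free task. Let $T$ be the set of variables in Bob's answer, and let $Z$ be the set of the other true variables. Then $\mathbb E|Z|\le d-(1-o(1))w=o(m)$. Subadditivity and concavity of entropy give $H(Z)\le m\,h(\mathbb E|Z|/m)=o(m)$. Since $(T,Z)$ determines $X$, the cost is at least
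$$H(T)\ge m\,h(\theta)-o(m)=(1-o(1))\Lambda(d,b).\qquad∎$$

**Proof of Corollary 1.** Sort the answers of each degree by decreasing $P_i$, and let $k_i$ be the position of answer $i$ within its degree class. Lemma S1 gives $k_iP_i^\alpha\lambda^{\deg\mathtt Q_i}\le1$ for every $\alpha\in(0,1]$.

Given a source, take $\alpha=\log(1+d/b)\le1$, so that (S3) holds. Theorem 1(a), (S2) and (1) give $L\le d+b$. Hence
$$\mathbb E\log k_I\le\alpha L+d\log(1/\lambda)\le\Lambda(d,b).$$

Elias [16] gives two prefix-free codes for positive integers $k$, of lengths at most $2\log k+1$ and $\log k+2\log(1+\log k)+1$. Alice sends $1+\deg\mathtt Q_I$ with the first and $k_I$ with the second. This code does not depend on the source. By Jensen's inequality its cost is at most
$$\Lambda(d,b)+2\log(1+\Lambda(d,b))+2\log(1+d)+2,$$
and $d\le\Lambda(d,b)$. ∎

**Proof of Corollary 2.** Adding unused variables, we may assume $m\ge n$. In the greedy query, consider the $\binom nd$ answers that name $d$ of the first $n$ variables. Their cells have probability at least $2^{-n}$, and all other cells have probability at most $2^{-n}$. Together they cover exactly the worlds with at least $d$ ones among the first $n$ variables, which form a fraction $1-\varepsilon$. Theorem 2 now gives (a).

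For (b), list the polynomials of the system, append the constant $1$, and keep the equations selected by (a). At an extra solution, the first violated equation of the original system was not kept. Such points form at most a fraction $\varepsilon$ of the space.

For the lower bound, take the equations $\prod_{j\in A}x_j=0$ for all $d$-subsets $A$ of $n$ variables. Dropping the equation for $A$ makes the indicator vector of $A$ an extra solution. So at most $\sum_{j<d}\binom nj$ equations can be dropped. If $n\ge4d$, then $\binom n{j-1}\le\frac13\binom nj$ for $1\le j\le d$, and this sum is at most $\frac12\binom nd$. ∎

**Proof of Corollary 3.** Let $J$ be the index Bob names. His answer is true, so $\Pr[J=i]\le2^{-\operatorname{inf}(\mathtt Q_i)}$. The cost is therefore at least
$$H(J)\ge\mathbb E\operatorname{inf}(\mathtt Q_J)\ge\mathbb E\,\iota(X).$$

The kernel of each answer is an affine subspace of codimension $\operatorname{inf}(\mathtt Q_i)$, and its indicator is a product of that many affine functions. Sort the answers by increasing information, keeping the default last. Then $\deg\mathtt Q_I\le\iota(X)$, and Theorem 1(a) with $r=0$ gives the upper bound.

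The query listing all $2^d$ assignments to $d$ variables attains the lower bound. The example in Theorem 1(c) with $r=0$ has a uniform source and $\mathbb E\,\iota(X)\le d$, and costs $(2-o(1))d$. ∎

**Proof of Theorem 3.** Now write $P_i=\Pr[X\in C_i]$. Let $T_\rho$ be the noise operator that independently keeps each coordinate with probability $\rho$ and otherwise resamples it. We use the General Hypercontractivity Theorem [17, Chapter 10]: on a product of finite probability spaces whose atoms all have probability at least $p$,
$$\|T_\sigma g\|_2\le\|g\|_{u/(u-1)}\qquad\text{for }u>2\text{ and }0\le\sigma\le(u-1)^{-1/2}p^{1/2-1/u}.$$

It implies that for every event $C$ of probability $P>0$ and every $\rho\in[0,1]$,
$$\langle1_C,T_\rho1_C\rangle\le P^{\,2-2\rho/p}.\tag{S4}$$
For $0<\rho<p/2$, take $u=p/\rho$ and $\sigma=\sqrt\rho$, and note that the left side equals $\|T_\sigma1_C\|_2^2$. For $\rho=0$ there is equality. For $\rho\ge p/2$ the right side is at least $P$, so the bound is trivial.

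*Step 1: a random grid meets few cells.* Fix an integer $\ell\ge d$, and put $n=\lceil2\ell/p\rceil$ and $a=\lceil n/d\rceil$. Assign each variable independently and uniformly to one of $n$ groups. Draw $a$ independent worlds from the source. For $y\in\{1,\dots,a\}^n$, let $X^y$ be the world that copies the variables of group $g$ from world number $y_g$. Each $X^y$ has the distribution of $X$.

Each function $y\mapsto f_i(X^y)$ is a sum of functions of at most $d$ coordinates of $y$. Such functions are spanned by products of at most $d$ indicators $[y_g=v]$, with distinct groups $g$ and $v\ne1$. They thus lie in a space over $K$ of dimension at most
$$\sum_{j\le d}\binom nj(a-1)^j\le(en/d)^d(n/d)^d.$$
Choose one grid point in each cell that the grid meets. Evaluating the corresponding $f_i$ at these points gives a triangular matrix with nonzero diagonal. So the grid meets at most $e^d(n/d)^{2d}$ cells.

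*Step 2: the grid often meets a large cell.* Let $C$ have probability $P\ge2^{-\ell}$, and let $W$ be the fraction of indices $y$ with $X^y\in C$. Then $\mathbb EW=P$.

Suppose $y$ and $y'$ agree in $B$ coordinates. Independently for each variable, $X^y$ and $X^{y'}$ copy it from the same world with probability $B/n$, and otherwise from independent worlds. By (S4), both lie in $C$ with probability at most
$$P^{\,2-2B/(pn)}\le P^2\,2^B.$$
For uniform independent $y$ and $y'$, the number $B$ is binomial with parameters $n$ and $1/a$. Hence
$$\mathbb EW^2\le P^2(1+1/a)^n\le e^dP^2.$$
By the Cauchy–Schwarz inequality, the grid meets $C$ with probability at least $e^{-d}$.

Comparing with Step 1, at most $(en/d)^{2d}$ cells have probability at least $2^{-\ell}$. Since $n\le2.5\,\ell/p$, this number is at most $N(\ell)$.

*Step 3: small cells carry little probability.* Let $\ell\ge8d$, and keep the cells just counted. For $j\ge\ell$ we have $N(j+1)/N(j)\le e^{1/4}<4/3$. Grouping the other cells according to $2^{-j-1}\le P_i<2^{-j}$ gives
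$$\Pr[P_I<2^{-\ell}]\le\sum_{j\ge\ell}2^{-j}N(j+1)\le4N(\ell)2^{-\ell}.$$

Finally, let $\ell_0=\lceil20\,d\log(1/p)\rceil$ and $v=\ell_0/d\ge20$. Then $2\log(7v)\le0.9v$ and $2\log(1/p)\le0.1v$, so $N(\ell_0)\le2^{\ell_0}$. Consequently
$$H(I)=\mathbb E\log\frac1{P_I}\le\ell_0+\sum_{\ell\ge\ell_0}\Pr[P_I<2^{-\ell}]\le\ell_0+4\sum_{j\ge0}(2/3)^j\le20\,d\log(1/p)+13.\qquad∎$$
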